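# Stable Multi-Round Reasoning Computes Exactly Polynomial Space: Approximability, Learnability and Generalizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-round reasoning lets a small model carry out a long computation. Known simulations of Turing machines amplify their signals at every step, whereas norm-based guarantees on learning and error propagation deteriorate exponentially under amplification. We determine what remains computable when every weight matrix has spectral norm at most one. We prove that one such ReLU network of polynomial size, repeated for at most exponentially many rounds, approximates a map to exponential accuracy if and only if the map is 1-Lipschitz and computable in polynomial space. One hidden layer suffices. Each round can even be a gradient step on a fixed smooth convex function, and then the characterization holds with no bound on the number of rounds. In particular, predicting the limit of gradient descent on a convex piecewise-quadratic function is PSPACE-complete. For these models errors accumulate only additively, and sample complexity is logarithmic in the number of rounds. Finally, we show that the threshold is sharp: halting of bounded runs is decidable at spectral norm one, even with exact arithmetic, and undecidable at every larger norm.

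## 1 Introduction

People seldom solve a hard problem in one pass. They write a draft, inspect it and revise it. Chain-of-Thought (Wei et al., 2022) and self-refinement (Madaan et al., 2023) give language models the same opportunity, and repetition provably enlarges what a model of fixed size can compute (Merrill and Sabharwal, 2024; Li and Wang, 2025).

Xu et al. (2025) ask for a theory that covers three aspects of this process together: what it approximates, how many samples it needs, and how its errors propagate. Their learning bounds depend on a constant $\Lambda$, the product of the spectral norms and activation Lipschitz constants of the model. Generating $T$ tokens costs a factor $\Lambda^{2T}$, which splitting into $R$ rounds reduces to $R^2\Lambda^{2T/R+2}$. The exponential disappears when $\Lambda\le1$.

However, the usual universality arguments fail in that regime. A model with $\Lambda\le1$ cannot duplicate a bit at full strength or restore one that has weakened. Rescaling an ordinary simulation to meet the constraint shrinks its answer by a constant factor per step. This leaves open whether a stable model can sustain a computation much longer than its own size.

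In this work, we show that it can, and we identify exactly which computations are possible.

We first treat approximation. A stable model of polynomial size, run for exponentially many rounds, computes a 1-Lipschitz map that can be evaluated in polynomial space. Our main theorem is the converse: every such map arises. The model's size is governed by the memory that the target needs, however long the target takes to compute. The rounds can be chosen to descend a single convex energy, so they always converge.

We next treat learnability. A standard covering argument shows that polynomially many prompt–answer pairs suffice for these models.

We then study long runs. Errors add across rounds without being multiplied, and the eventual behavior of a bounded stable run is computable. A stable model of fixed dimension is therefore not Turing complete, although an arbitrarily small increase in norm makes Turing completeness possible.

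**Contributions.**

- We characterize the maps approximated by stable multi-round models of polynomial size (Theorem 4.5).
- We show that limits of convex gradient descent give the same class, and that predicting such a limit is PSPACE-complete (Corollary 4.7).
- We prove that spectral norm one is the boundary of decidability for bounded runs (Theorem 6.2 and Proposition 6.3).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4, 5 and 6 cover approximation, learning and error propagation, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Works

### 2.1 Computation over Many Rounds

**(1) Recurrent and auto-regressive models.** Siegelmann and Sontag (1995) simulate Turing machines with a fixed rational recurrent network. Li and Wang (2025) relate the context window of a Transformer to the space of the simulated machine. These constructions use expanding maps or discrete token selection. Miller and Hardt (2019) show that strictly contractive recurrent models can be truncated to feed-forward ones. Our subject is the boundary between these regimes.

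**(2) Computation by descent.** Šíma and Orponen (2003) simulate space-bounded computation with continuous-time symmetric Hopfield networks. Theirs is the closest earlier construction, and we borrow its idea of a dominant clock driving a weaker system. Its energy is nonconvex, and bits are held in bistable units. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent on soft-margin SVMs, whose updates are discontinuous. Fearnley and Savani (2015) prove it for the simplex method. Our update is continuous and never increases the distance between two states.

### 2.2 Theory of Norm-Constrained Models

**Approximation Ability.** Anil et al. (2019) asked whether spectrally normalized GroupSort networks approximate all 1-Lipschitz functions. Goujon (2026) and Murari et al. (2026) proved such density theorems, even for ReLU and vector outputs. Those theorems concern feed-forward networks, in which every layer has its own weights. We require one small network to serve for all rounds. Our Lemma 4.1 is an explicit form of density, and we claim no novelty for density itself. Gradient steps on convex potentials were proposed as 1-Lipschitz layers by Meunier et al. (2022).

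**Learnability and Sample Complexity.** Joshi et al. (2025) and Hanneke et al. (2026) study how the sample complexity of discrete auto-regressive generation depends on its length. Chen et al. (2020) give covering bounds for recurrent networks in terms of spectral norms. Section 5 uses an argument of the latter kind.

## 3 Preliminary

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma(t)=\max(t,0)$, applied coordinatewise. *Non-expansive* means 1-Lipschitz.

**Stable Multi-Round Models.** A ReLU network is *normalized* if all its weight matrices have spectral norm at most one. Biases are unrestricted. Such a network is non-expansive.

Given $F:\mathbb R^d\to\mathbb R^d$ with $d\ge2n$ and a prompt $x\in[0,1]^n$, the *run* of $F$ is
$$v_0=(x,0,\dots,0),\qquad v_{r+1}=F(v_r).$$
The answer $y_r(x)$ consists of coordinates $n+1,\dots,2n$ of $v_r$. The state represents the embeddings in a context window of fixed length. The model receives no round number and has no external memory.

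**Definition 3.1 (Energy).** An *energy* is a function
$$E(v)=\langle q,v\rangle+\tfrac12|\sigma(Av-c)|^2$$
that attains its minimum, where $A,c,q$ are rational and $\|A\|\le1$. Its *gradient round* is $F_E(v)=v-\nabla E(v)$.

An energy is convex and has a 1-Lipschitz gradient. Co-coercivity of the gradient gives
$$|F_E(v)-F_E(w)|^2\le|v-w|^2-|\nabla E(v)-\nabla E(w)|^2.\tag{1}$$

**Targets.** A target is a sequence $g=(g_n)$ of maps $g_n:[0,1]^n\to[0,1]^n$. It is *computable in polynomial space* if a polynomial-space machine, given a dyadic $x$ and $k$ in unary, outputs $g_n(x)$ to within $2^{-k}$. Below, *polynomial* means at most $\mathrm{poly}(n+k)$ and *exponential* means at most $2^{\mathrm{poly}(n+k)}$.

**Addition of Errors.** Let $v_r=F_r(v_{r-1})$ with every $F_r$ non-expansive. For any sequence $z_r$, the triangle inequality gives
$$|v_R-z_R|\le|v_0-z_0|+\sum_{r=1}^R|F_r(z_{r-1})-z_r|.\tag{2}$$

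**Definition 3.2 (Projection program).** A *program* is a list of halfspaces $H_j=\{p\in\mathbb R^D:\langle a_j,p\rangle\le b_j\}$, $0\le j<N$, with $|a_j|=1$. It starts at $(x,0)$, projects orthogonally onto each $H_j$ in turn, and outputs coordinates $n+1,\dots,2n$.

A family of programs indexed by $(n,k)$ is *time-uniform* if:

- $D$ is polynomial, and $N$ and all $|b_j|$ are exponential;
- $D$ and $N$ are computable in polynomial time;
- given $j$, the pair $(a_j,b_j)$ is computable to $i$ bits in time $\mathrm{poly}(n+k+i)$.

It is *space-uniform* if the last condition holds with space in place of time.

Projection onto $H_j$ increases the norm by at most $|b_j|$, so all states have exponential norm. The projection formula $p-\sigma(\langle a,p\rangle-b)a/|a|^2$ and (2) show that rounding every halfspace to polynomially many bits changes the output by an exponentially small amount, as small as we prescribe. After clearing denominators, a *rounded* program has integer data $a_j\ne0$ and $b_j$, with entries of absolute value below $2^B$ for a polynomial $B$.

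## 4 Approximability

### 4.1 Projections can approximate any non-expansive target

We start by allowing a different operation in every round.

**Lemma 4.1.** *Suppose that $g$ is computable in polynomial space and every $g_n$ is non-expansive. Then a space-uniform program approximates $g_n$ to within $2^{-k}$ on $[0,1]^n$.*

The program moves the points of a fine grid toward their images, one point at a time. They follow the quarter-circle paths familiar from the Kneser–Poulsen problem (Bezdek and Connelly, 2002). Placing the points on a large sphere lets a halfspace push one of them without touching the others. See Appendix A.

Writing down these halfspaces is as hard as computing $g$. The next lemma transfers that work to the projections themselves.

**Lemma 4.2.** *For every space-uniform program there is a time-uniform program whose output differs from it by at most $2^{-k}$ on $[0,1]^n$.*

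The new program tries every possible halfspace. A long product of register permutations, obtained from Barrington (1989) and Cai and Furst (1991), exposes the data only when the candidate is correct. Permutations preserve distances, so this needs no amplification. See Appendix B.

### 4.2 One convex energy can run the whole program

The main step replaces exponentially many different operations by a single one.

**Lemma 4.3.** *For every time-uniform program, an energy can be constructed in polynomial time with the following property. For all $x\in[0,1]^n$ and all sufficiently large $r$, its answer $y_r(x)$ is within $2^{-k}$ of the program's output.*

One coordinate serves as a clock. A linear program evaluates the circuit that maps the time to the current halfspace, in the spirit of Dobkin et al. (1979). We stretch the clock coordinate so that it advances at almost constant speed. We compress the circuit coordinates so that they adjust almost instantly. The remaining coordinates then undergo the prescribed projections. Appendix C proves this using explicit Lagrange multipliers.

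**Lemma 4.4.** *Let $E$ be an energy of description length $\ell$, and let $\rho\ge1$ be an integer. Every gradient run with $|v_0|\le\rho$ converges, and it is within $2^{-k}$ of its limit from round $2^{\mathrm{poly}(\ell+\log\rho+k)}$ onward. A rational normalized network with one hidden layer that agrees with $F_E$ along all these runs can be constructed in time $\mathrm{poly}(\ell+\log\rho)$.*

See Appendix D for the proof.

### 4.3 Stable multi-round models capture polynomial space

**Theorem 4.5 (Approximability).** *For a target $g$, the following are equivalent.*

*(a) Every $g_n$ is non-expansive, and $g$ is computable in polynomial space.*

*(b) In time $\mathrm{poly}(n+k)$ one can construct a rational normalized network and an integer $R$, written in binary, such that*
$$|y_R(x)-g_n(x)|\le2^{-k}\quad\text{for all }x\in[0,1]^n.$$

*(c) In time $\mathrm{poly}(n+k)$ one can construct an energy whose gradient rounds satisfy*
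$$\Big|\lim_{r\to\infty}y_r(x)-g_n(x)\Big|\le2^{-k}\quad\text{for all }x\in[0,1]^n.$$

*In (b), the network can be chosen to have one hidden layer and to satisfy the bound at every round $r\ge R$.*

*Proof.* Lemmas 4.1–4.3 with $k+2$ in place of $k$, together with the convergence in Lemma 4.4, give (a)⇒(c). Lemma 4.4 gives (c)⇒(b) and the last assertion.

Assume (b). Then $g_n$ is a uniform limit of non-expansive maps, so it is non-expansive. The states satisfy $|v_r|\le\sqrt n+R|F(0)|$ for $r\le R$. Simulate the run, rounding each state to within $2^{-k}/R$. This takes polynomial space, and by (2) it adds error at most $2^{-k}$. Hence (a) holds. ∎

For discrete tasks the Lipschitz condition is no restriction.

**Corollary 4.6.** *For every language $\mathcal L\in\mathrm{PSPACE}$ there are normalized networks of size $\mathrm{poly}(n+k)$, with one hidden layer, whose first answer coordinate converges to within $2^{-k}$ of $\mathbf 1[x\in\mathcal L]$ for every $x\in\{0,1\}^n$.*

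*Proof.* Apply Theorem 4.5 to the target with first coordinate $\sigma\big(1-\operatorname{dist}(x,\mathcal L\cap\{0,1\}^n)\big)$ and other coordinates zero. It is non-expansive, and enumeration computes it in polynomial space. ∎

The gap between the two answers is essentially optimal, because adjacent Boolean prompts are at distance one.

**Corollary 4.7.** *Given an energy and a rational initial point, it is PSPACE-complete to distinguish whether a specified coordinate of the limit of gradient descent is at least $2/3$ or at most $1/3$.*

*Proof.* Hardness follows from part (c) for the target just used. Membership follows from Lemma 4.4 and simulation with rounding. ∎

Finding some minimizer of an energy is convex quadratic programming and takes polynomial time. The hardness lies in which minimizer the rounds select.

## 5 Learnability

We now record what stability gives statistically. Let $\mathcal H$ consist of the maps $x\mapsto y_R(x)$ obtained from normalized networks of a fixed shape, with one hidden layer and $P$ parameters. Assume that the bias vectors have norm at most $B_0$, where $B_0\ge1$. The loss on an example $(x,y)$ is $\min(1,|y_R(x)-y|)$. Intermediate rounds are not observed.

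**Theorem 5.1 (Sample Complexity).** *For every distribution of examples and $\epsilon,\delta\in(0,1/2)$, a sample of size*
$$m=O\!\left(\frac{P\log(nB_0R/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)$$
*ensures, with probability at least $1-\delta$, that empirical and expected losses differ by at most $\epsilon$ throughout $\mathcal H$.*

The proof is in Appendix E. For the networks of Theorem 4.5, the quantities $P$, $\log B_0$ and $\log R$ are polynomial. Empirical risk minimization therefore learns each of its targets from polynomially many final answers. This bound concerns samples and does not make the minimization efficient.

## 6 Generalization Ability

### 6.1 Errors Accumulate Additively

Inequality (2) applies to any imperfect execution, whether the errors come from training, noise or quantization.

**Corollary 6.1 (Cumulative Error).** *Take $F$ and $R$ from Theorem 4.5(b). If $\tilde v_0=v_0$ and $|\tilde v_r-F(\tilde v_{r-1})|\le\epsilon_r$, then the answer read from $\tilde v_R$ is within $2^{-k}+\sum_{r\le R}\epsilon_r$ of $g_n(x)$.*

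In particular, polynomially many bits per coordinate suffice for the entire run, with no outside intervention.

### 6.2 The Long-Run Behavior Is Computable

General normalized networks can rotate forever, so Lemma 4.4 does not apply to them. One might expect exact arithmetic and unlimited rounds to make them Turing complete. For bounded runs this does not happen.

**Theorem 6.2 (Decidability).** *Given a rational normalized network, a rational $v_0$ whose run is bounded, and $k$, one can compute $\sup_r(v_r)_1$ to within $2^{-k}$. If $(v_r)_1$ is promised to stay eventually above $2/3$ or eventually below $1/3$, one can also decide which.*

The limit points of the run form an orbit of a compact group, and hence an algebraic set. Once the run comes near this set, it remains near it forever. The use of algebraic groups follows Blondel et al. (2005), who treated quantum automata. See Appendix F.

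### 6.3 The Threshold Is Sharp

**Proposition 6.3.** *Let $\Lambda$ be the product of the spectral norms.*

*(i) If the networks in Theorem 4.5(b) have $\Lambda\le1-1/\mathrm{poly}(n+k)$, then $g$ is computable in polynomial time.*

*(ii) For every rational $\lambda>1$ there is a fixed rational network with one hidden layer and $\Lambda\le\lambda$ for which the following is undecidable: given a rational initial state with a bounded run, does a specified coordinate remain $0$ forever or reach $1$?*

Both parts are short consequences of known facts. See Appendix G.

## 7 Conclusion

We have determined the power of multi-round reasoning in the regime where norm-based error bounds do not grow exponentially.

**Findings.** Stable models of polynomial size, run for at most exponentially many rounds, approximate exactly the non-expansive maps computable in polynomial space. Convex gradient descent already attains this power. Strict contraction reduces it to polynomial time, and any expansion permits undecidable behavior.

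**Practical Insights.** Spectral normalization need not cost expressive power if the model may use more rounds. However, stability and guaranteed convergence do not make its final answer easy to predict.

**Limitations.** Our models pass continuous states between rounds and contain no attention or token sampling. They use numbers of exponential magnitude and exponentially many rounds. Polynomially many rounds cannot suffice in general unless $\mathrm P=\mathrm{PSPACE}$. For arbitrary normalized networks with unlimited rounds, we prove PSPACE-hardness and decidability but leave the exact complexity open.

## A Proof of Lemma 4.1

### A.1 Placing the points on a sphere

Let $\kappa$ be the largest power of two not exceeding $2^{-k}/(6n)$. Let $\mathcal N$ be the grid of spacing $\kappa$ in $[0,1]^n$, and put $\rho=2n/\kappa$. For $u\in[0,1]^n$ define
$$\psi(u)=\big(u,\sqrt{\rho^2-|u|^2}\big).$$
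Then $|\psi(u)|=\rho$ and $|\psi(u)-(u,\rho)|\le n/\rho\le\kappa$. The last coordinate of $\psi$ has Lipschitz constant at most $2\sqrt n/\rho\le\kappa$.

For $x\in\mathcal N$ set $X_x=\psi(x)$ and $Y_x=\psi((1-\kappa)g_n(x))$. Distinct $x,y\in\mathcal N$ satisfy
$$|X_x-X_y|^2-|Y_x-Y_y|^2\ge\big(1-(1+\kappa^2)(1-\kappa)^2\big)|x-y|^2\ge\kappa^3.$$
Consider the curves
$$P_x(t)=(X_x\cos t,\;Y_x\sin t)\in\mathbb R^{2n+2}.$$
They have norm $\rho$ and speed $\rho$. The first $n$ coordinates of the second block are the output coordinates, and we reorder coordinates accordingly.

Put $t_0=\kappa/\rho$. Since all $X_x$ and $Y_x$ have the same norm, for $t\in[t_0,\pi/2-t_0]$ and $y\ne x$ we have
$$\langle P_x'(t),P_y(t)-P_x(t)\rangle=\frac{\sin t\cos t}{2}\big(|X_x-X_y|^2-|Y_x-Y_y|^2\big)\ge\frac{t_0\kappa^3}{4}.\tag{3}$$

### A.2 Moving one point at a time

Divide $[t_0,\pi/2-t_0]$ into $\lceil8\rho^2/(t_0\kappa^3)\rceil$ equal intervals. Their length $h$ is at most $t_0\kappa^3/(4\rho^2)$. For an interval $[t,t+h]$ with midpoint $\bar t$ and for $x\in\mathcal N$, define
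$$H_{t,x}=\{p:\langle P_x'(\bar t),p-P_x(t+h)\rangle\ge0\}.$$
We have $P_x(t+h)-P_x(t)=2\sin(h/2)P_x'(\bar t)$, so projection onto $H_{t,x}$ sends $P_x(t)$ to $P_x(t+h)$. For $y\ne x$ and $s\in\{t,t+h\}$, inequality (3) at $\bar t$ gives
$$\langle P_x'(\bar t),P_y(s)-P_x(t+h)\rangle\ge t_0\kappa^3/4-\rho^2h\ge0.$$
Thus the projection fixes $P_y(s)$. List the halfspaces by interval, and within each interval by grid point. The resulting list sends $P_y(t_0)$ to $P_y(\pi/2-t_0)$ for every $y\in\mathcal N$.

### A.3 Accuracy and uniformity

Prepend one halfspace that raises the last coordinate of the first block from $0$ to $\rho$. For a prompt $x$, choose $y\in\mathcal N$ within $\kappa\sqrt n$ of it. After the first projection, the state is within $\kappa\sqrt n+2\kappa$ of $P_y(t_0)$. This distance cannot increase.

The point $P_y(\pi/2-t_0)$ is within $\kappa$ of $(0,Y_y)$. The output part of the latter is $(1-\kappa)g_n(y)$, which is within $2\kappa\sqrt n$ of $g_n(x)$. The total error is at most $3\kappa\sqrt n+3\kappa\le2^{-k}$.

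The list has exponential length, and its offsets for unit normals are at most $\rho$. Each halfspace is computed from its index by elementary functions and one evaluation of $g_n$. The program is therefore space-uniform. ∎

## B Proof of Lemma 4.2

### B.1 Polynomial space as a product of permutations

We use the following form of the results of Barrington (1989) and Cai and Furst (1991).

**Fact B.1.** *For every language in PSPACE, each string $w$ has an associated word of permutations of $\{1,\dots,5\}$. Its product is the cycle $(1\,2\,3\,4\,5)$ if $w$ is in the language and the identity otherwise. Its length depends only on $|w|$ and is at most $2^{\mathrm{poly}(|w|)}$. The length and any specified letter are computable in polynomial time.*

We recall the argument. Reduce $w$ to a quantified Boolean formula with prefix $\exists\forall\cdots\exists\forall$, whose length depends only on $|w|$. This is a complete NAND tree of polynomial depth with efficiently computable leaves. For each node and each 5-cycle $\gamma$, we build a word with product $\gamma$ if the node is true and the identity otherwise. A leaf needs one letter.

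At an inner node, choose 5-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$; Barrington shows that they exist. Concatenate the words for (left, $\alpha$), (right, $\beta$), (left, $\alpha^{-1}$) and (right, $\beta^{-1}$), followed by the letter $\gamma$. Any specified letter is found by descending the tree once.

### B.2 Trying every halfspace

Round the given program with error at most $2^{-k-1}$. Use six registers, each a copy of $\mathbb R^D$. Register 1 holds the data and the others start at zero. For now, allow permutations of registers 1–5 as operations.

For each $j$ in order, enumerate all strings $w$ of the length used to describe a rounded halfspace. Interpret invalid strings as one fixed halfspace. The predicate "$w$ is the description of $H_j$", on input $(1^n,1^k,j,w)$, is in PSPACE. For each $w$, do the following.

1. Apply the word of Fact B.1 for this predicate.
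2. Project register 2 onto the halfspace described by $w$.
3. Apply the inverse word.
4. Set registers 2–5 to zero by projecting onto coordinate hyperplanes.

If the predicate holds, the data move to register 2, are projected onto $H_j$, and return. Otherwise they end unchanged. The procedure therefore executes the rounded program exactly. All its states have exponential norm. Each hyperplane projection is two halfspace projections.

### B.3 Removing the permutations

A permutation of five registers is a product of at most four transpositions. Using the empty sixth register, a transposition consists of $3D$ moves of a coordinate into an empty coordinate. We implement a move by the classical device of projecting through small angles (see Kopecká and Müller, 2014).

Let $e$ and $e'$ be the source and destination basis vectors. For $i=1,\dots,J$, project onto the hyperplane through zero with normal
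$$-e\sin\frac{i\pi}{2J}+e'\cos\frac{i\pi}{2J}.$$
This sends $te$ to $t\cos^J(\pi/2J)\,e'$ and leaves the other coordinates unchanged. The error is at most $2|t|/J$. There are exponentially many moves, so by (2) an exponential $J$ keeps the total error below $2^{-k-1}$.

Pad all permutation blocks to the same length, using projections that fix states with an empty sixth register. The index of a halfspace then identifies $j$, $w$, the letter and the angle in polynomial time. The new program is time-uniform. ∎

## C Proof of Lemma 4.3

We use two standard results.

- **Hoffman's bound** (Hoffman, 1952; see Schrijver, 1986, for size estimates). For a rational matrix $G$ there is $\chi\le2^{\mathrm{poly}(\mathrm{size}(G))}$ such that, for all real $h,z$,
$$\operatorname{dist}(z,\{v:Gv\le h\})\le\chi\,|\sigma(Gz-h)|$$
whenever the set is nonempty.
- A quadratic function bounded below on a nonempty polyhedron attains its minimum there (Frank and Wolfe, 1956).

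Put $\zeta=2^{-k}/12$, and round the program with error at most $\zeta$. Repeat its last halfspace until $N$ is a power of two. Let $M=n+1+(N+1)2^B$. Every state of the program has norm less than $M$, and distance less than $M$ from the next halfspace. Set $\Gamma=2M$ and $T=N-\frac12$.

We choose further parameters in the order $\omega,L,\delta,K,\eta$. Each has polynomially many bits, is computable in polynomial time, and is independent of $x$.

### C.1 A network that reads the clock

Choose a rational $\omega\in(0,\frac12]$ with $N\omega\Gamma2^BD\le\zeta$. Call $[j,j+1-\omega]$ the $j$-th *plateau*. We build a ReLU network with inputs $\tau\in\mathbb R$ and $p\in\mathbb R^D$. It is not normalized and serves only to define the energy.

*Control neurons* depend only on $\tau$. The function $\sigma(t/\omega+1)-\sigma(t/\omega)$ equals $1$ for $t\ge0$ and $0$ for $t\le-\omega$. Successive comparisons and subtractions therefore extract the binary digits of $j$ exactly on the $j$-th plateau.

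Time-uniformity supplies a NAND circuit that computes $H_j$ from these digits. Implement each gate as $1-\sigma(\alpha+\alpha'-1)$. We obtain affine functions $\alpha_{il}$ and $b$ of the control neurons such that, on the $j$-th plateau,
$$\alpha_{il}\in\{0,1\},\qquad(a_j)_i=\sum_{l=0}^B2^l\alpha_{il}-2^B,\qquad b=b_j.$$

Next add the *product neurons* $\pi_{il}=\sigma(p_i-M+2M\alpha_{il})$ and the *output neuron*
$$\sigma\Big(\sum_{i,l}2^l(\pi_{il}-M\alpha_{il})-2^B\sum_ip_i-b\Big).$$
On the $j$-th plateau, if $|p|<M$, then $\pi_{il}-M\alpha_{il}=\alpha_{il}p_i$. The output is then $\sigma(\langle a_j,p\rangle-b_j)$.

Number all neurons topologically as $u_1,\dots,u_s$, with the output last. Write
$$u_i=\sigma\big(\ell_i(\tau,p,u_1,\dots,u_{i-1})\big).$$
Let $C\ge1$ bound the absolute values of all coefficients of the affine functions $\ell_i$. Let $C_{li}$ be the coefficient of $u_i$ in $\ell_l$.

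### C.2 A linear program and its multipliers

Put $Q=2sC$. Assign cost $w_i=\Gamma Q^{s-i}$ to each control neuron, cost $0$ to each product neuron, and cost $w_s=\Gamma$ to the output. Treat $(p,\tau,u)$ as free variables in the linear program
$$\text{minimize }-L^2\tau+\sum_iw_iu_i\quad\text{subject to}\quad\ell_i-u_i\le0,\quad-u_i\le0,\quad\tau-T\le0.$$
Change coordinates to $v=(p,L\tau,\delta u)$. Without rescaling any constraint, write the objective as $\langle q,v\rangle$ and the constraints as $Av-c\le0$. Define
$$\mathcal E(v)=\langle q,v\rangle+\frac K2|\sigma(Av-c)|^2.$$

Call a point $z$ *consistent* if $\tau\le T$ and $u$ holds the true neuron values at $(\tau,p)$. Such a point is feasible. At a consistent point, put $\theta_i=\mathbf 1[\ell_i>0]$ and define, for $i=s,\dots,1$,
$$\mu_i=w_i+\sum_{l>i}\lambda_lC_{li},\qquad\lambda_i=\theta_i\mu_i,\qquad\lambda_i'=(1-\theta_i)\mu_i.$$

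We claim that $0\le\mu_i\le2\Gamma Q^{s-i}$. This holds for $i=s$. By downward induction, the sum in $\mu_i$ has absolute value at most $2sC\Gamma Q^{s-i-1}=\Gamma Q^{s-i}$. That proves the upper bound, and also the lower bound for control neurons. For the product neuron $\pi_{il}$, the value is $2^l\lambda_s\ge0$.

Use $\lambda_i$ and $\lambda_i'$ as multipliers for the two constraints of neuron $i$. Use any $\lambda_0\ge0$ for the last constraint. The full multiplier vector $\boldsymbol\lambda$ is nonnegative and supported on tight constraints.

The vector $\mathbf g=q+A^\top\boldsymbol\lambda$ has three parts.

- Its $u$-part is zero, by the definition of $\mu_i$.
- Its clock part is $-L+(\nu+\lambda_0)/L$, where $\nu=\sum_{i\ge1}\lambda_i\,\partial_\tau\ell_i$ satisfies $|\nu|\le\Gamma Q^s$.
- Its $p_i$-coordinate is $\theta_s\Gamma(\sum_l2^l\theta_{il}-2^B)$, where $\theta_{il}$ belongs to $\pi_{il}$. This always has absolute value at most $\Gamma2^B$. On the $j$-th plateau with $|p|<M$, we have $\theta_{il}=\alpha_{il}$, so the $p$-part is $\Gamma a_j\mathbf 1[p\notin H_j]$.

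For $\lambda\ge0$ and real $t$, we have $\frac K2\sigma(t)^2\ge\lambda t-\lambda^2/(2K)$. Summing over the constraints gives, for every $v$,
$$\mathcal E(v)\ge\mathcal E(z)+\langle\mathbf g,v-z\rangle-\frac{|\boldsymbol\lambda|^2}{2K}.\tag{4}$$

### C.3 A reference path

Define $p(t)$ on $[0,T]$ with $p(0)=(x,0)$. From time $j$, it moves with velocity $-\Gamma a_j$ until it lies in $H_j$, and then rests until time $j+1$. Since $|a_j|\ge1$, the motion ends by time $j+\frac12$. Thus $|p(t)|<M$ throughout, and $p(T)$ is the final state of the rounded program.

Let $u(t)$ hold the neuron values at $(t,p(t))$, and put $z(t)=(p(t),Lt,\delta u(t))$. This is a Lipschitz path of consistent points. Take $\mathbf g(t)$ as above with $\lambda_0=0$, and let $e(t)=z'(t)+\mathbf g(t)$. We bound its three parts.

- The $p$-part vanishes almost everywhere on plateaus. Between plateaus $p'=0$, so the integral of its norm is at most $N\omega\Gamma2^BD\le\zeta$.
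- The clock part is $\nu/L$. Choose $L\ge N\Gamma Q^s/\zeta$, so that the integral of its absolute value is at most $\zeta$.
- The $u$-part is $\delta u'(t)$. The network has polynomially many neurons and exponential coefficients, so $|u(0)|$ and $\int_0^T|u'|$ have exponential bounds. Choose $\delta>0$ so that $\delta$ times either bound is at most $\zeta$.

Hence $\int_0^T|e|\le3\zeta$, and $z(0)$ is within $\zeta$ of $v_0=(x,0,\dots,0)$.

At time $T$, we may instead take $\lambda_0=L^2-\nu\ge0$. The time $T$ lies on the last plateau and $p(T)\in H_{N-1}$, so this choice gives $\mathbf g=0$.

Let $U$ be an exponential bound on $|\boldsymbol\lambda|$ covering all these choices. Let $\chi$ be the Hoffman constant of $A$ with the row $q^\top$ appended. Neither depends on $K$. Choose $K$ to be a power of four with
$$TU^2/K\le\zeta^2,\qquad2\chi U^2/K\le\zeta.$$

### C.4 Gradient flow follows the path

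Let $v'(t)=-\nabla\mathcal E(v(t))$ with $v(0)=v_0$. Convexity and (4) give
$$\langle\nabla\mathcal E(v)-\mathbf g,v-z\rangle\ge-U^2/(2K).$$
Therefore, almost everywhere,
$$\frac{d}{dt}|v-z|^2\le\frac{U^2}{K}+2|e|\,|v-z|.$$
Let $\Delta=\max_{t\le T}|v(t)-z(t)|$. Integration gives $\Delta^2\le2\zeta^2+6\zeta\Delta$, and hence $\Delta\le8\zeta$.

### C.5 The path ends near a minimizer

Write $z=z(T)$, and use the multipliers for which $\mathbf g=0$. By (4), $\mathcal E$ is bounded below. Minimizing it is a quadratic program after slack variables are added, so it has a minimizer $v^\circ$.

Put $\xi=\sigma(Av^\circ-c)$. Since $q=-A^\top\boldsymbol\lambda$ and $\langle\boldsymbol\lambda,Az-c\rangle=0$,
$$\tfrac K2|\xi|^2\le\langle q,z-v^\circ\rangle=\langle\boldsymbol\lambda,Av^\circ-c\rangle\le U|\xi|.$$
The first inequality is $\mathcal E(v^\circ)\le\mathcal E(z)$. It follows that $\langle q,z-v^\circ\rangle\le2U^2/K$.

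Every point of the nonempty polyhedron
$$\{v:Av\le c+\xi,\ \langle q,v\rangle\le\langle q,v^\circ\rangle\}$$
minimizes $\mathcal E$. The point $z$ can violate only the last inequality, and by at most $2U^2/K$. Hoffman's bound gives a minimizer $v^*$ with $|v^*-z|\le\zeta$.

### C.6 Passing to discrete rounds

The gradient of $\mathcal E$ is $K\|A\|^2$-Lipschitz. Speed does not increase along a convex gradient flow, so $|v'(t)|\le|\nabla\mathcal E(v_0)|\le V$ for an exponential $V$.

Choose $\eta<1$ to be a power of $1/4$ with
$$\eta K\|A\|^2\le1,\qquad TK\|A\|^2V\eta\le\zeta.$$
The Frobenius norm of $A$ can be used to make this choice. Then $E=\eta\mathcal E$ is an energy, with rational matrix $\sqrt{\eta K}\,A$.

One round of $F_E$, applied at $v(t)$, differs from $v(t+\eta)$ by at most $K\|A\|^2V\eta^2$. By (2), the iterate at round $T/\eta$ is within $\zeta$ of $v(T)$. It is therefore within $10\zeta$ of $v^*$.

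The map $F_E$ is non-expansive and fixes $v^*$, so all later iterates stay within $11\zeta$ of $z(T)$. Adding the initial rounding error gives $12\zeta=2^{-k}$. ∎

## D Proof of Lemma 4.4

In this appendix, poly refers to $\mathrm{poly}(\ell+\log\rho+k)$.

**Convergence.** Each choice of weak signs for the entries of $Av-c$ defines a closed rational polyhedron on which $\nabla E$ is affine. Consider a nonempty one.

If it contains a zero of $\nabla E$, then it contains one of norm at most $2^{\mathrm{poly}(\ell)}$. Hoffman's bound also gives
$$\operatorname{dist}(v,\operatorname{argmin}E)\le2^{\mathrm{poly}(\ell)}|\nabla E(v)|$$
throughout the polyhedron. Otherwise, the minimum of $\|\nabla E\|_\infty$ on it is the positive optimum of a rational linear program, and so is at least $2^{-\mathrm{poly}(\ell)}$.

Consequently there is $\gamma=2^{-\mathrm{poly}}$ such that $|\nabla E(v)|\le\gamma$ places $v$ within $2^{-k-1}$ of a minimizer. Let $w$ be a minimizer of norm at most $2^{\mathrm{poly}(\ell)}$. By (1),
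$$\sum_r|\nabla E(v_r)|^2\le|v_0-w|^2.$$
Some $r\le2^{\mathrm{poly}}$ therefore has $|\nabla E(v_r)|\le\gamma$. From that round onward, the run stays within $2^{-k-1}$ of one minimizer. Since $k$ is arbitrary, the run converges, at the stated rate.

**One hidden layer.** Symmetric Gaussian elimination writes $I-A^\top A=\sum_id_il_il_i^\top$ with rational vectors $l_i$ and rational $d_i\ge0$. Each $d_i$ is a sum of polynomially many rational squares. To see this, write $a/b=ab/b^2$ and expand $ab$ in binary; every power of two is a sum of at most two squares. We obtain a rational matrix $G$ with $G^\top G=I-A^\top A$.

Let $M'$ be an integer with $M'\ge\rho+2|w|$. It bounds the norms of all the runs. Set
$$W=\begin{pmatrix}G\\-A\end{pmatrix},\qquad b_1=\begin{pmatrix}M'\mathbf 1\\c\end{pmatrix},\qquad b_2=-M'G^\top\mathbf 1+A^\top c-q.$$
Then $W^\top W=I$. For $|v|\le M'$,
$$W^\top\sigma(Wv+b_1)+b_2=(I-A^\top A)v+A^\top\min(Av,c)-q=F_E(v).\qquad∎$$

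## E Proof of Theorem 5.1

Write a round as $F(v)=W_2\sigma(W_1v+b_1)+b_2$. Every run satisfies $|v_r|\le\sqrt n+2B_0r$.

Suppose that two models differ by at most $\xi$ in each matrix and each bias vector, in spectral and Euclidean norm respectively. At a state $v$, their rounds differ by at most $\xi(2|v|+3B_0)$. By (2), their answers differ by at most $9\xi nB_0R^2$.

Take $\xi=\epsilon/(36nB_0R^2)$. A volume argument gives a $\xi$-net of the parameter set with at most $(3B_0/\xi)^P$ elements. Its losses approximate every loss in the class uniformly to within $\epsilon/4$. Hoeffding's inequality at accuracy $\epsilon/2$ and a union bound over the net complete the proof. ∎

## F Proof of Theorem 6.2

### F.1 The limit set is algebraic

Let $\Omega$ be the set of limit points of the run. It is nonempty and compact, and $F(\Omega)=\Omega$. Its structure under non-expansive dynamics is classical (compare Dafermos and Slemrod, 1973), and we recall what we need.

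A surjective non-expansive self-map of a compact metric space is an isometry (Freudenthal and Hurewicz, 1936). Thus $F|_\Omega$ extends to an affine isometry $S$ of $\mathbb R^d$. This isometry fixes the center of the smallest ball containing $\Omega$. The closure $\mathcal G$ of $\{S^j:j\ge0\}$ is therefore a compact group.

Take $z,z'\in\Omega$ and $\epsilon>0$. Choose $v_r$ within $\epsilon$ of $z$, and a later $v_{r+j}$ within $\epsilon$ of $z'$. Non-expansiveness gives $|S^jz-z'|\le2\epsilon$. Hence $\Omega=\mathcal Gz$.

For $w\notin\Omega$, the compact sets $\Omega$ and $\mathcal Gw$ are disjoint. By the Stone–Weierstrass theorem, some polynomial is below $1/3$ on the first and above $2/3$ on the second. Its average over $\mathcal G$ is a polynomial that is constant on $\Omega$ and takes a different value at $w$.

So $\Omega$ is the common zero set of the polynomials vanishing on it. By Hilbert's basis theorem, finitely many suffice. Their sum of squares is a single polynomial with zero set $\Omega$.

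### F.2 Searching for a certificate

Fix a rational $a$. For integers $h,r$ and a rational $\epsilon>0$, consider this statement:

> There is a real polynomial of degree at most $h$ whose zero set $Z$ satisfies $F(Z)\subseteq Z$, contains a point within $\epsilon$ of $v_r$, and lies in $\{z:z_1\le a-2\epsilon\}$.

The state $v_r$ is rational and computable, and $F$ is piecewise affine with rational data. The statement is thus a first-order sentence over the reals, so it is decidable (Tarski, 1951).

If it holds, non-expansiveness gives $(v_{r'})_1\le a-\epsilon$ for every $r'\ge r$. Conversely, if $\limsup_r(v_r)_1<a$, then it holds for some $h,r,\epsilon$ with $Z=\Omega$. Enumerating all triples therefore semi-decides $\limsup_r(v_r)_1<a$.

The same argument semi-decides $\liminf_r(v_r)_1>a$. Running both searches with $a=1/2$ decides the eventual answer.

By also checking the first $r$ states directly, we semi-decide $\sup_r(v_r)_1<a$. Simulation semi-decides $\sup_r(v_r)_1>a$. Interleave these searches over all rational $a$, and stop when the certified lower and upper bounds differ by at most $2^{-k}$. ∎

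## G Proof of Proposition 6.3

**(i)** For $r\le R$ we have $|v_R-v_r|\le\Lambda^r|v_1-v_0|/(1-\Lambda)$. This is below $2^{-k}$ after polynomially many rounds. Simulate that many rounds, or $R$ if it is smaller, with rounding controlled by (2).

**(ii)** Siegelmann and Sontag (1995) give a fixed rational recurrent network on $[0,1]^d$, with activation $\sigma(t)-\sigma(t-1)$, that simulates a universal Turing machine from computable rational initial states. A designated coordinate stays $0$ if the machine does not halt, and reaches $1$ if it does.

Write its update as $F_0(v)=W_2\sigma(W_1v+b_1)$. By positive homogeneity, we may assume $\|W_1\|\le1$. Choose $J\ge1$ with $\lambda^J\ge\|W_2\|$. On states $(v^0,\dots,v^J)$, perform the simultaneous updates
$$v^0\leftarrow\lambda^{-J}F_0(v^J),\qquad v^i\leftarrow\lambda\,\sigma(v^{i-1})\quad(1\le i\le J).$$
This network has one hidden layer, and its two matrices have norms at most $1$ and $\lambda$.

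Start from $v^i=\lambda^{i-J}v_0$. The run is bounded, and block $J$ passes through the run of $F_0$, holding each state for $J+1$ rounds. Its designated coordinate reaches $1$ exactly when the machine halts. ∎
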